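\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\rm E}}
\newcommand{\jj}{{\rm j}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\bS}{{\boldsymbol\Sigma}}
\newcommand{\bmu}{{\boldsymbol\mu}}
\newcommand{\bth}{{\boldsymbol\theta}}
\newcommand{\ve}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{Div}

\begin{document}
\title{Sinusoid Detection in Narrowband Gaussian Interference with Preset Few-bit ADCs: Fisher Information Bounds and a Dynamic Range Ceiling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A receiver with few-bit analog-to-digital converters (ADCs) often has to find a weak sinusoid among strong ones. Zhu \emph{et al.} quantified the resulting loss for an oracle that knows the strong sinusoids. This paper studies how much of the oracle's performance can be attained. The interference consists of an odd number $K\geq5$ of sinusoids on adjacent Fourier bins, with independent, identically distributed complex Gaussian amplitudes. There are $N\geq2K$ samples, and the interference-to-noise ratio (INR) is at least one. For any $B$-bit thresholds chosen before acquisition, the dynamic range of every detector at given error rates is $O(4^BN^2\ln^2(N/K)/K)$, however small the noise. For a band centered at zero frequency, we also prove matching bounds on the frequency-averaged Fisher information. With a time-invariant quantizer that has a zero threshold, fixed bit-depth and fixed spacing relative to the interference, this information has the oracle's order if and only if ${\rm INR}=O((N/K)^2)$. With one bit and ${\rm INR}\geq(N/K)^4$, optimal processing of the signs improves on linear processing by a factor of exact order $\ln(N/K)$, and optimal time-varying thresholds add exactly one more such factor. The main tool is an upper bound on the Fisher information about the mean of a quantized Gaussian vector with any nonsingular covariance.
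\end{abstract}

\begin{IEEEkeywords}
Low resolution quantization, Fisher information, dynamic range, weak signal detection, clutter, time-varying thresholds.
\end{IEEEkeywords}

\section{Introduction}
Few-bit ADCs make large, wideband radar receivers cheaper to build and to run. They also couple signals that a linear receiver would keep apart. Before quantization, a target in one discrete Fourier transform (DFT) bin is unaffected by interference in the other bins. After quantization, it is visible only at samples that the interference happens to place near a threshold.

Zhu \emph{et al.} \cite{Zhu} expressed this effect as a signal-to-noise ratio (SNR) loss. They derived the loss for an oracle that knows all the other sinusoids, and their generalized Newtonized orthogonal matching pursuit (GNOMP) came close to the oracle in simulations with a few targets. They also reported a larger dynamic range (DR) than that of the fast Fourier transform (FFT), and they left the design of the quantizer open.

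Three questions follow. When can the oracle be approached? How much can nonlinear processing gain over the FFT? How much more can be gained by designing the thresholds? We answer them, in terms of Fisher information, for Gaussian interference that fills a band of adjacent DFT bins centered at zero frequency. This is an idealized model of ground clutter.

\subsection{Related Work}
For independent noise samples, the Fisher information matrix (FIM) of quantized data has a closed form \cite{Stoica}. The oracle analysis of \cite{Zhu}, which is the closest work to ours, belongs to this setting, because known interference only shifts the thresholds. Algorithms for one-bit sinusoidal data with time-varying thresholds are given in \cite{Ren,Zhu}.

Random interference makes the disturbance correlated, and the likelihood becomes a high-dimensional orthant probability. Stein \emph{et al.} \cite{Stein14,Stein15} developed moment-based \emph{lower} bounds on the FIM for such intractable models. Xiao \emph{et al.} \cite{Xiao24} derived the one-bit Rao test for spatially colored noise with independent snapshots, evaluating the orthant probabilities numerically. In \cite{Xiao26}, the one-bit loss is shown to vanish, within a Gaussian-equivalent model, for clutter that lies below the noise at the ADC input. Our regime is the opposite one. There, the spectrum of clipped noise \cite{VanVleck} and the damage that limiting does to linear clutter cancellers \cite{Ward} are classical, but these results do not constrain nonlinear detectors.

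A converse needs an \emph{upper} bound on the FIM. The two evident ones, from unquantized data and from the oracle, both diverge as the noise vanishes. We know of no earlier bound for this model that remains finite. Ours is a weighted Bayesian Cram\'er--Rao inequality in the sense of \cite{BMZ}, and is related to the variational formula for Fisher information in \cite{BBN}. Weighting by an inverse information matrix appears in \cite{Aharon}, and our weight resembles the inverse Hessian of a logarithmic barrier. The new step is that, for this weight, the derivative terms are absorbed without any dependence on the dimension.

\subsection{Main Contributions}
Firstly, we bound the FIM for the mean of a quantized Gaussian vector by the expected FIM of an unquantized model with extra noise. The standard deviation of the extra noise is half the distance to the nearest threshold. Secondly, for a zero-centered band and a fixed time-invariant quantizer with a zero threshold, we find the order of the frequency-averaged information at every ${\rm INR}\geq1$. For the sign quantizer we do the same for linear processing. Thirdly, we prove a noise-independent DR ceiling for all thresholds chosen in advance. A one-bit construction, for a zero-centered band and small noise, shows that the squared logarithm in the underlying information bound is necessary.

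Section \ref{Setup} gives the model and Section \ref{General} the FIM bound. Sections \ref{Const} and \ref{Preset} treat time-invariant and time-varying thresholds. Section \ref{Concl} concludes, and the Appendix contains the longer proofs.

We write $X\lesssim Y$ if $X\leq CY$ for a constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. Constants are absolute unless stated otherwise. The symbol $\preceq$ is the positive semidefinite order, $x_+=\max(x,0)$, and $\E[X;A]$ is the expectation of $X$ times the indicator of $A$.

\section{Problem Setup}\label{Setup}
Let ${\mathbf a}(\omega)=[{\rm e}^{\jj n\omega}]_{n=0}^{N-1}$. The receiver observes
\begin{align}\label{model}
{\mathbf y}={\mathcal Q}_{\rm C}\big({\boldsymbol\zeta}+{\mathbf a}(\omega)x+{\boldsymbol\epsilon}\big),\qquad
{\boldsymbol\zeta}=\sum_{|k|\leq(K-1)/2}{\mathbf a}(\omega_c+2\pi k/N)\,x_k,
\end{align}
and tests $x=0$ against $x\neq0$. The amplitudes $x_k\sim{\mathcal{CN}}(0,P/K)$ and the noise ${\boldsymbol\epsilon}\sim{\mathcal{CN}}({\mathbf 0},\sigma^2{\mathbf I}_N)$ are independent. The receiver knows $K,P,\sigma,\omega_c$ and even $\omega$, but not the $x_k$. Throughout, $K\geq5$ is odd and
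\begin{align}
\delta=\frac KN\leq\frac12,\qquad \nu=\frac{\sigma}{\sqrt P}\in(0,1],\qquad
L=\ln\frac1\delta,\qquad \Lambda=\ln\Big(2+\frac{\delta}{\nu+\delta^2}\Big).
\end{align}
Thus ${\rm INR}=\nu^{-2}$.

The map ${\mathcal Q}_{\rm C}$ quantizes the real and imaginary channels of each sample separately. Each of the $2N$ quantizers has between $1$ and $b-1$ thresholds, where $b=2^B$, and reports the interval containing its input. The thresholds are \emph{preset}: they may depend on the sample index, the channel and the known parameters, but not on the data.

Let ${\mathbf I}(\bth)$ be the FIM of ${\mathbf y}$ for $\bth=[\Re\{x\},\Im\{x\}]^{\rm T}$, with the $x_k$ integrated out. The noncentrality parameter of the Rao test is $\bth^{\rm T}{\mathbf I}({\mathbf 0})\bth$, and its average over the phase of $x$ is $|x|^2\tr{\mathbf I}({\mathbf 0})/2$. As in \cite{Zhu}, we compare it with the unquantized, interference-free value $2N|x|^2/\sigma^2$. This leads to the definitions
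\begin{align}\label{defI}
\cI(\omega)=\frac{P}{4N}\tr{\mathbf I}({\mathbf 0}),\qquad
{\rm SNR}_{\rm loss}(\omega)=\frac1{\nu^2\cI(\omega)},\qquad
\bar\cI=\frac1N\sum_{g=0}^{N-1}\cI(\omega_g),
\end{align}
where $\omega_g=2\pi g/N$. Without quantization, a target at an unoccupied frequency $\omega_c+2\pi k/N$ is orthogonal to ${\boldsymbol\zeta}$. It then has $\cI(\omega)=\nu^{-2}$ and suffers no loss.

\section{An Upper Bound on the FIM under Correlated Noise}\label{General}
The following result does not use the structure of (\ref{model}).

\begin{proposition}\label{PropFIM}
Let ${\mathbf z}\sim{\mathcal N}(\bmu,\bS)$ be a real vector with $\bS$ positive definite. Quantize each $z_i$ with its own finite, nonempty set of thresholds. Let ${\mathbf D}$ be the random diagonal matrix whose $i$th entry is the distance from $z_i$ to its nearest threshold. The FIM ${\mathbf J}$ of the quantized vector for $\bmu$ satisfies
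\begin{align}\label{FIMbound}
{\mathbf J}\preceq\E\Big[\big(\bS+\tfrac14{\mathbf D}^2\big)^{-1}\Big].
\end{align}
\end{proposition}
\begin{proof}
See Appendix \ref{AppFIM}.
\end{proof}

The right side of (\ref{FIMbound}) involves no orthant probability. It resembles the additive model of quantization noise, with a variance that depends on the sample. A sample close to a threshold is almost noiseless. Such samples reveal a target only to the extent that the interference cannot explain them, and the matrix inverse accounts for this.

\section{Detection with Time-Invariant Thresholds}\label{Const}
In this section $\omega_c=0$, and all quantizers use one threshold set. The set contains $0$, and its elements are at least $\Delta\sqrt{P/2}$ apart, where $0<\Delta\leq1$. The uniform quantizers of \cite{Zhu} have this form. For the sign quantizer we may take $\Delta=1$.

\subsection{SNR Loss of the Optimal Receiver}
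\begin{proposition}\label{PropConst}
Under these assumptions,
\begin{align}\label{constlaw}
c\,\frac{\Lambda}{\nu+\delta}\leq\bar\cI\leq\sup_\omega\cI(\omega)\leq C\,\frac{\Lambda}{\nu+\delta},
\end{align}
where $c>0$ is absolute and $C$ depends only on $b$ and $\Delta$.
\end{proposition}
\begin{proof}
See Appendices \ref{AppConstUp} and \ref{AppConstLow}.
\end{proof}

For fixed $b$ and $\Delta$, the average and the maximum in (\ref{constlaw}) have the same order. This order is therefore attained on a fixed positive fraction of the DFT bins. On those bins,
\begin{align}\label{regimes}
{\rm SNR}_{\rm loss}\asymp
\begin{cases}
\sqrt{\rm INR},&1\leq{\rm INR}\leq\delta^{-2},\\
\delta\,{\rm INR}/\ln(2+\delta\sqrt{\rm INR}),&\delta^{-2}\leq{\rm INR}\leq\delta^{-4},\\
\delta\,{\rm INR}/L,&{\rm INR}\geq\delta^{-4},
\end{cases}
\end{align}
and no frequency has a loss of smaller order.

Now compare this with the oracle of \cite{Zhu}. Measure amplitudes in units of $\sqrt{P/2}$. When ${\boldsymbol\zeta}$ is known, a real sample carries information $\gtrsim\nu^{-2}$ if its interference is within $\nu$ of zero, which has probability $\asymp\nu$. Conversely, the scalar case of (\ref{FIMbound}) bounds its average information by a multiple of $b/\nu$. For fixed $b$, the oracle's information averaged over ${\boldsymbol\zeta}$ thus has order $1/\nu$, which corresponds to a loss of order $\sqrt{\rm INR}$.

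The oracle therefore exceeds $\bar\cI$ by a factor of order $(1+\delta/\nu)/\Lambda$. \emph{This factor stays bounded if and only if ${\rm INR}=O((N/K)^2)$.}

The following picture, which the proofs do not rely on, explains (\ref{constlaw}). The interference moves by about $\delta$ per sample. When $\nu\ll\delta$, a typical threshold crossing has at most one sample within the noise, and a small shift of the interference mimics the target at that sample. Only the target's effect on the slope remains visible. A crossing with slope $\delta r$ per sample contributes information $(\delta r)^{-2}$, and shallow crossings occur at rate $\delta r\,{\rm d}r$. The integral over $r$ gives $\Lambda/\delta$.

\subsection{Comparison with Linear Processing}
For the sign quantizer, define $\cI_{\rm lin}$ as in (\ref{defI}), but replace the information in each coordinate of $\bth$ by the largest value of $(\partial\E T)^2/\Var T$ at $x=0$ over real linear statistics $T$ of ${\mathbf y}$.

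\begin{proposition}\label{PropLin}
Let $\omega_c=0$ and use the sign quantizer. Then $\cI_{\rm lin}(\omega_g)\lesssim1/(\nu+\delta)$ for every $g$. For each $\eta\in(0,1)$, all but at most $\eta N+1$ bins satisfy $\cI_{\rm lin}(\omega_g)\gtrsim\eta^3/(\nu+\delta)$. The optimal linear statistics are the real and imaginary parts of ${\mathbf a}^{\rm H}(\omega_g){\mathbf y}$.
\end{proposition}
\begin{proof}
See Appendix \ref{AppLin}.
\end{proof}

Hence the best processing of the signs improves on the FFT, in frequency-averaged information, by a factor of exact order $\Lambda$. This factor is $O(\ln(N/K))$ at every noise level.

\section{Detection with Time-Varying Thresholds}\label{Preset}
\subsection{The Best Preset Thresholds}
\begin{proposition}\label{PropPreset}
(a) For all preset thresholds and all $\omega_c$, $\omega$ and $\bth$,
\begin{align}\label{presetbound}
\frac{P}{4N}\tr{\mathbf I}(\bth)\lesssim\min\Big\{\frac b\nu,\ \frac{b^2L^2}{\delta}\Big\}.
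\end{align}
(b) If $\omega_c=0$ and $\nu\leq\delta^2$, there are preset one-bit thresholds for which $\bar\cI\gtrsim L^2/\delta$.
\end{proposition}
\begin{proof}
See Appendices \ref{AppPreset} and \ref{AppDesign}.
\end{proof}

The construction in (b) interleaves two dithers. The odd samples have thresholds as large as the interference and measure its slope. The even samples have thresholds smaller by a factor $\delta$. With the slope known, a pair of even samples can confine the interference to a very short interval. Table \ref{tab} collects the one-bit results.

\begin{table}[ht]
\centering
\caption{Order of the frequency-averaged information for $B=1$, $\omega_c=0$, ${\rm INR}\geq(N/K)^4$}\label{tab}
\begin{tabular}{ll}
\hline
Zero threshold, FFT & $N/K$\\
Zero threshold, optimal processing & $(N/K)\ln(N/K)$\\
Optimal preset thresholds, optimal processing & $(N/K)\ln^2(N/K)$\\
Zero threshold, oracle of \cite{Zhu} & $\sqrt{\rm INR}$\\
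No quantization & ${\rm INR}$\\
\hline
\end{tabular}
\end{table}

\subsection{Dynamic Range}
Since (\ref{presetbound}) holds for every $\bth$, it gives a converse that needs no asymptotic distribution.

\begin{corollary}\label{CorDR}
In model (\ref{model}) with preset thresholds, suppose that a detector has false alarm probability ${\rm P}_{\rm FA}$ and detects the target $(\omega,x)$ with probability ${\rm P}_{\rm D}>{\rm P}_{\rm FA}$. Then, however small $\sigma$ is,
\begin{align}\label{DR}
\frac{P}{|x|^2}\lesssim\frac{4^B}{({\rm P}_{\rm D}-{\rm P}_{\rm FA})^2}\cdot\frac{N^2}{K}\ln^2\frac NK.
\end{align}
\end{corollary}
\begin{proof}
Let $p(t)$ be the probability of declaring a target when the amplitude is $tx$. The derivative $p'(t)$ is the covariance of the decision with the score, so $p'(t)^2\leq\frac14|x|^2\tr{\mathbf I}(t\bth)$. Apply (\ref{presetbound}) and integrate $p'$ over $[0,1]$.
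\end{proof}

The probabilities here are averages over the interference. In particular, (\ref{DR}) applies to any detector that guarantees them for all values of the $x_k$. By conditioning, it also holds with random thresholds and with additional interference, provided both are independent of the $x_k$ and the noise.

\subsection{Further Discussion}
The lower bounds on $\bar\cI$ and $\cI_{\rm lin}$ concern the noncentrality parameter, which defines the SNR loss in \cite{Zhu}. We do not prove a chi-squared limit or a matching bound on the detection probability. The logarithmic gains come from rare crossings, so a short record need not realize them. The constants are not optimized, and the dependence on $B$ is not claimed to be sharp. Thresholds driven by feedback, as in sigma-delta converters, lie outside the model.

\section{Conclusion}\label{Concl}
With Gaussian interference on $K$ adjacent bins, preset few-bit ADCs impose a DR ceiling that no reduction of the noise removes. For a zero-centered band and the fixed quantizers of Section \ref{Const}, the oracle SNR loss of \cite{Zhu} has the correct order exactly up to an INR of order $(N/K)^2$. For the same band, one bit and ${\rm INR}\geq(N/K)^4$, nonlinear processing and threshold design each multiply the frequency-averaged information by a factor of order $\ln(N/K)$. The exact constants and the optimal dependence on the bit-depth remain open.

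\section{Appendix}
\subsection{Proof of Proposition \ref{PropFIM}}\label{AppFIM}
Let ${\mathbf y}$ be the quantized vector. Its score is $\bS^{-1}(\E[{\mathbf z}|{\mathbf y}]-\bmu)$, so
\[
{\mathbf J}=\bS^{-1}\big(\bS-\E\Cov({\mathbf z}|{\mathbf y})\big)\bS^{-1}.
\]
It therefore suffices to prove, for each quantization box $\Omega$, that
\begin{align}\label{covbound}
\Cov({\mathbf z}|\Omega)\succeq\E\big[\bS-\bS(\bS+\tfrac14{\mathbf D}^2)^{-1}\bS\,\big|\,\Omega\big].
\end{align}
All expectations in the rest of this proof are conditional on $\Omega$.

On the closure of the $i$th side of $\Omega$, choose a smooth function $f_i$ that is positive inside and zero at the finite endpoints. Require $|f_i'|\leq1$, and require $f_i$ and its derivatives to be bounded. Put $\alpha_i=f_i(z_i)^2/4$, so that $(\alpha_i')^2\leq\alpha_i$. With ${\mathbf A}={\rm diag}(\alpha_i)$, define
\[
{\mathbf G}=(\bS^{-1}+{\mathbf A}^{-1})^{-1}={\mathbf A}(\bS+{\mathbf A})^{-1}\bS=\bS-\bS(\bS+{\mathbf A})^{-1}\bS .
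\]
Fix a vector ${\mathbf c}$ and let ${\mathbf U}={\mathbf G}{\mathbf c}$. By the second expression, ${\mathbf U}$ is smooth and bounded on the closed box, with bounded derivatives. It is also \emph{tangent}, meaning that $U_i=0$ on the faces where $z_i$ is an endpoint. The field ${\mathbf W}=({\mathbf U}\cdot\nabla){\mathbf U}$ is tangent too, because on such a face $U_i=0$ and $\partial_kU_i=0$ for $k\neq i$.

Write $\Div{\mathbf U}=\sum_i\partial_iU_i-{\mathbf U}^{\rm T}\bS^{-1}({\mathbf z}-\bmu)$. For a tangent field, integration by parts has no boundary term. Hence $\E\Div{\mathbf W}=0$, and
\begin{align}\label{ibp}
\E[{\mathbf U}\cdot\nabla F]=-\E[F\Div{\mathbf U}]
\end{align}
whenever $F$ is smooth and $F,\nabla F$ grow polynomially. Direct differentiation gives
\[
{\mathbf U}\cdot\nabla\Div{\mathbf U}=\Div{\mathbf W}-\sum_{i,k}\partial_kU_i\,\partial_iU_k-{\mathbf U}^{\rm T}\bS^{-1}{\mathbf U}.
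\]
Taking $F=\Div{\mathbf U}$ in (\ref{ibp}) yields the usual second-moment identity for the Gaussian divergence,
\begin{align}\label{second}
\E(\Div{\mathbf U})^2=\E\Big[{\mathbf U}^{\rm T}\bS^{-1}{\mathbf U}+\sum_{i,k}\partial_kU_i\,\partial_iU_k\Big].
\end{align}

Inside $\Omega$ we have $\partial_kU_i=G_{ik}\alpha_k'U_k/\alpha_k^2$. Let ${\boldsymbol\Pi}={\mathbf A}^{-1/2}{\mathbf G}{\mathbf A}^{-1/2}$ and $\beta_i=\alpha_i'U_i/\alpha_i$. The eigenvalues of the symmetric matrix ${\boldsymbol\Pi}$ lie in $[0,1]$, so $\sum_k\Pi_{ik}^2\leq1$. Therefore
\[
\sum_{i,k}\partial_kU_i\,\partial_iU_k=\sum_{i,k}\Pi_{ik}^2\beta_i\beta_k\leq\sum_i\beta_i^2\leq{\mathbf U}^{\rm T}{\mathbf A}^{-1}{\mathbf U}.
\]
By (\ref{second}), $\E(\Div{\mathbf U})^2\leq\E[{\mathbf c}^{\rm T}{\mathbf G}{\mathbf c}]$. Now take $F={\mathbf c}^{\rm T}({\mathbf z}-\E{\mathbf z})$ in (\ref{ibp}). The Cauchy--Schwarz inequality gives $\E[{\mathbf c}^{\rm T}{\mathbf G}{\mathbf c}]\leq\Var({\mathbf c}^{\rm T}{\mathbf z})$.

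Finally, let each $f_i$ tend pointwise to the distance to the nearest endpoint. Since ${\mathbf 0}\preceq{\mathbf G}\preceq\bS$, dominated convergence proves (\ref{covbound}). \hfill$\square$

\subsection{Reduction to a Local Approximation Problem}\label{AppRed}
From now on, amplitudes are in units of $\sqrt{P/2}$. Place the samples at $t_n=\delta n$ on the circle ${\mathbb R}/K{\mathbb Z}$. On this circle, $|t|$ is the distance to $0$. Put $\br t=1+|t|$, $\rho(t,u)=\min(1,|t-u|)$ and $\rho_{nm}=\rho(t_n,t_m)$. Then $\rho$ is a metric, and $\rho_{nm}\geq\delta$ for $n\neq m$.

Let ${\mathbb V}$ be the space of real trigonometric polynomials of period $K$ and degree at most $(K-1)/2$, with $\|v\|^2=\int_0^Kv^2$. Let $\xi$ be a standard Gaussian element of ${\mathbb V}$. It is stationary, with
\[
R(t)=\E[\xi(0)\xi(t)]=\frac{\sin\pi t}{K\sin(\pi t/K)},\qquad \Var\xi^{(i)}(t)\leq\pi^{2i}.
\]
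The interference is ${\rm e}^{\jj\omega_cn}(\xi_{\rm R}+\jj\xi_{\rm I})(t_n)$ for independent copies $\xi_{\rm R},\xi_{\rm I}$ of $\xi$. The noise in each channel has variance $\nu^2$.

With $K'=\lfloor(K-1)/4\rfloor$, we use the Jackson kernel and an interpolation factor,
\[
\vartheta(t)=\Big(\frac{\sin(\pi K't/K)}{K'\sin(\pi t/K)}\Big)^4,\qquad
\psi_{u,u'}(t)=\cos\frac{\pi(t-u)}K\cdot\frac{\sin(\pi(t-u')/K)}{\sin(\pi(u-u')/K)}.
\]
Their degrees are $2K'-2$ and $1$. They satisfy $\vartheta(0)=\psi_{u,u'}(u)=1$, $\psi_{u,u'}(u')=0$, and
\begin{align}\label{kernels}
0\leq\vartheta(t)\lesssim\br t^{-4},\qquad
|\psi_{u,u'}(t)|\lesssim\frac{|t-u'|}{|u-u'|}\lesssim\br{t-u}\,\frac{\max\{\rho(t,u),\rho(t,u')\}}{\rho(u,u')}.
\end{align}

\begin{lemma}\label{LemDens}
Let $u,u',u''$ be distinct points and $\rho=\rho(u,u')$.

(a) $\Var(\xi(u)|\xi(u'))\gtrsim\rho^2$ and $\Var(\xi(u)|\xi(u'),\xi(u''))\gtrsim\rho^2\rho(u,u'')^2$.

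(b) The covariance determinant of $(\xi(u),\xi'(u),\xi''(u))$ is $\gtrsim1$. That of $(\xi(u),\xi(u'),\xi'(u))$ is $\gtrsim\rho^4$. If $\rho<1$, that of $(\xi(u),\xi(u'),\xi''(u))$ is $\gtrsim\rho^2$.
\end{lemma}
\begin{proof}
Suppose that $v\in{\mathbb V}$ vanishes at the conditioning points. The component of $\xi$ along $v$ is then independent of the conditioning values. So a linear functional $\ell(\xi)$ has conditional variance at least $\ell(v)^2/\|v\|^2$. For (a), take $v=\vartheta(\cdot-u)\psi_{u,u'}$ and $v=\vartheta(\cdot-u)\psi_{u,u'}\psi_{u,u''}$, and use (\ref{kernels}).

By (a), the covariance determinant of three values of $\xi$ is at least a constant times the product of the three squared $\rho$-distances. Pass to divided differences, as is customary for Gaussian level crossings \cite{AW}, and let three or two points merge. This gives the first two claims of (b). For the last, take
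\[
v(t)=\vartheta(t-u)(K/\pi)^2\sin(\pi(t-u)/K)\sin(\pi(t-u')/K).
\]
It has $\|v\|\lesssim1$ and $|v''(u)|=2\cos(\pi\rho/K)\geq1$.
\end{proof}

We now apply Proposition \ref{PropFIM}, first to one channel with $\omega_c=0$. Let $d_n$ be the distance from the \emph{noiseless} input of sample $n$ to its nearest threshold, and let $\nu\tilde\epsilon_n$ be its noise. The ridge regression identity reads
\[
{\mathbf s}^{\rm T}\big(\bS+\tfrac14{\mathbf D}^2\big)^{-1}{\mathbf s}
=\min_{v\in{\mathbb V}}\Big\{\|v\|^2+\sum_n\frac{(s_n-v(t_n))^2}{\nu^2+D_{nn}^2/4}\Big\}.
\]
Since $d_n\leq D_{nn}+\nu|\tilde\epsilon_n|$, we have $\nu^2+d_n^2\leq(8+2\tilde\epsilon_n^2)(\nu^2+D_{nn}^2/4)$. Choose $v$ as a function of $\xi$ alone and average over the noise. This gives
\begin{align}\label{defF}
{\mathbf s}^{\rm T}{\mathbf J}{\mathbf s}\leq10\,{\mathcal F}({\mathbf s}),\qquad
{\mathcal F}({\mathbf s})=\E\min_{v\in{\mathbb V}}\Big\{\|v\|^2+\sum_n\frac{(s_n-v(t_n))^2}{\nu^2+d_n^2}\Big\}.
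\end{align}

For general $\omega_c$, apply the same argument to both channels together, and let $d_n$ be the smaller of the two distances. For a complex direction ${\mathbf s}$, the squared residual is $|{\rm e}^{-\jj\omega_cn}s_n-(v_{\rm R}+\jj v_{\rm I})(t_n)|^2$. The minimum thus splits into two problems of the form (\ref{defF}). In either case, the directions ${\mathbf a}(\omega)$ and $\jj{\mathbf a}(\omega)$ give $P\tr{\mathbf I}(\bth)\lesssim\sup_{\|{\mathbf s}\|_\infty\leq1}{\mathcal F}({\mathbf s})$.

Split ${\mathbf s}$ into $K$ pieces supported on the cells $t_n\in[i,i+1)$. Approximate each piece separately and add the approximants. The Cauchy--Schwarz inequality $(\sum_iF_i(t))^2\lesssim\sum_i\br{t-i}^2F_i(t)^2$ applies to both the approximants and the residuals. After moving the origin to the cell in question, we obtain
\begin{align}\label{local}
\frac PN\tr{\mathbf I}(\bth)\lesssim\delta\,\sup\E\,\cC,\qquad
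\cC=\min_{v\in{\mathbb V}}\Big\{\int_0^K\br t^2v(t)^2{\rm d}t+\sum_k\br{t_k}^2\frac{(s_k-v(t_k))^2}{\nu^2+d_k^2}\Big\}.
\end{align}
The supremum runs over the cells and over all ${\mathbf s}$ with $|s_k|\leq1$ and $s_k=0$ for $t_k\notin[0,1)$.

Define
\[
w_k=\br{t_k}^{-2},\qquad e_k=d_k/w_k\geq d_k,\qquad q_k=(\nu^2+e_k^2)^{-1}.
\]
For a given pair $n\neq m$, let $r_k^+$ and $r_k^-$ be the larger and the smaller of $\rho_{kn}$ and $\rho_{km}$.

\begin{lemma}\label{LemCost}
For every realization and all $n\neq m$,
\begin{align}
\cC&\lesssim\sum_kq_k,\label{C0}\\
\cC&\lesssim1+\sum_{k\neq n}q_k,\label{C1}\\
\cC&\lesssim\rho_{nm}^{-2}\Big(1+\sum_{k\neq n,m}(r_k^+/e_k)^2\Big).\label{C2}
\end{align}
\end{lemma}
\begin{proof}
Take, respectively, $v=0$, $v=s_n\vartheta(\cdot-t_n)$, and
\[
v=s_n\vartheta(\cdot-t_n)\psi_{t_n,t_m}+s_m\vartheta(\cdot-t_m)\psi_{t_m,t_n}.
\]
The residual vanishes at the omitted indices. Every nonzero term of $v$ is centered in $[0,1)$. By (\ref{kernels}), $|s_k|+|v(t_k)|\lesssim\br{t_k}^{-3}$ in the first two cases. In the third case this bound acquires the factor $r_k^+/\rho_{nm}\geq1/2$. The integral in (\ref{local}) is $0$, $O(1)$ and $O(\rho_{nm}^{-2})$, respectively. It remains to use $w_k^2/(\nu^2+d_k^2)\leq q_k\leq e_k^{-2}$.
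\end{proof}

The variance bounds of Lemma \ref{LemDens}(a) also hold for either channel of the modulated interference, given both channels at the other times. A union bound over channels and thresholds then shows that, for at most three distinct indices $n_i$,
\begin{align}\label{SB}
\Pr(e_{n_i}\leq\ve_i\text{ for all }i)\lesssim\prod_i(b\,w_{n_i}\ve_i)\Big/\prod_{i<i'}\rho_{n_in_{i'}}.
\end{align}
Since the grid has spacing $\delta$, we also have
\begin{align}\label{sums}
\sum_kw_k\lesssim1/\delta,\qquad\sum_{k\neq n}w_k/\rho_{nk}\lesssim L/\delta.
\end{align}

\subsection{Proof of Proposition \ref{PropPreset}(a)}\label{AppPreset}
By (\ref{SB}), $\E q_k\lesssim bw_k/\nu$. Then (\ref{local}), (\ref{C0}) and (\ref{sums}) give the bound $b/\nu$.

For the other bound, order the $e_k$ as $e_{(1)}\leq e_{(2)}\leq\cdots$, and let $X(\ve)$ count those not exceeding $\ve$. Then
\begin{align}\label{layer}
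\sum_{i>p}e_{(i)}^{-2}=2\int_0^\infty(X(\ve)-p)_+\,\ve^{-3}{\rm d}\ve,\qquad p=1,2.
\end{align}
Put $\ve_0=\delta^6/b$.

If $e_{(2)}>\ve_0$, use (\ref{C1}) at the smallest $e_k$. Since $(X-1)_+\leq\min\{X,\binom X2\}$, (\ref{SB}) and (\ref{sums}) give
\[
\E[\cC;e_{(2)}>\ve_0]\lesssim1+\int_{\ve_0}^{\delta/b}\frac{b^2L}{\delta^2}\frac{{\rm d}\ve}{\ve}+\int_{\delta/b}^\infty\frac b\delta\frac{{\rm d}\ve}{\ve^2}\lesssim\frac{b^2L^2}{\delta^2}.
\]

If $e_{(2)}\leq\ve_0$, use (\ref{C2}) at the two smallest $e_k$, with $\rho_{nm}\geq\delta$ and $r_k^+\leq1$. On this event, $(X(\ve)-2)_+$ is at most the number of triples of distinct indices with $e_n,e_m\leq\min(\ve,\ve_0)$ and $e_k\leq\ve$. By (\ref{SB}), the expected number of such triples is $\lesssim b^3\delta^{-6}\ve\min(\ve,\ve_0)^2$. So (\ref{layer}) gives
\[
\E[\cC;e_{(2)}\leq\ve_0]\lesssim\delta^{-2}(1+b^3\delta^{-6}\ve_0)\lesssim b^2/\delta^2.
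\]
Adding the two cases and using (\ref{local}) completes the proof. \hfill$\square$

\subsection{The Upper Bound in Proposition \ref{PropConst}}\label{AppConstUp}
In this subsection, constants may depend on $b$ and $\Delta$. If $\nu\geq\delta$, the bound $b/\nu$ suffices. Assume $\nu<\delta$, set $x=0$ and consider one channel. By (\ref{local}), we must show that $\E\,\cC\lesssim\Lambda/\delta^2$.

Write $\xi_n,\xi_n',\xi_n''$ for the values at $t_n$, and put
\[
\chi_n=\delta|\xi_n'|+\delta^2|\xi_n''|,\qquad M_n=1+\max_{1\leq i\leq3}\ \sup_{|t-t_n|\leq1}|\xi^{(i)}(t)|.
\]
Call $n$ \emph{regular} if $e_n\geq\chi_n/4$, and \emph{singular} otherwise.

\subsubsection{Regular Samples}
By Lemma \ref{LemDens}(b), each of $\xi_n,\xi_n',\xi_n''$ has a bounded density given the others. Integrating over them in that order,
\[
\E[q_n;n\text{ regular}]\lesssim\E\frac1{\nu^2+\chi_n^2+e_n^2}\lesssim w_n\E\frac1{\nu+\chi_n}
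\lesssim\frac{w_n}\delta\E\ln\Big(2+\frac\delta{\nu+\delta^2|\xi_n''|}\Big)\lesssim\frac{w_n\Lambda}\delta.
\]
Apply (\ref{C1}) at the smallest $e_k$. That inequality remains true when any of its terms $q_k$ are replaced by $\min(q_k,\cC)$. Hence
\begin{align}\label{pairs}
\E\,\cC\lesssim\frac\Lambda{\delta^2}+\sum_{n\neq m}T_{nm},\qquad
T_{nm}=\E[\min(q_n,\cC);\ n\text{ singular},\ e_m\leq e_n].
\end{align}

Fix $n\neq m$, and write $\rho=\rho_{nm}$ and $p=w_nw_m/\rho$. For $u\in\{2^i:i\in{\mathbb Z}\}$, let $\ve=\delta\rho/u$. Let $T(u)$ be the part of $T_{nm}$ on which $\ve/2<e_n\leq\ve$. This part lies in the event $A=\{e_n\leq\ve,\ e_m\leq\ve\}$, and $\Pr(A)\lesssim p\ve^2$ by (\ref{SB}). We claim that
\begin{align}\label{Tu}
T(u)\lesssim p\,\min\big\{(\delta\rho/\nu)^2u^{-2},\ u,\ u^{-1/2}\big\}.
\end{align}
The first bound follows from $q_n\leq\nu^{-2}$.

\subsubsection{The Second Bound in (\ref{Tu})}
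The covariance of ${\mathbf Z}=(\xi_n,(\xi_m-\xi_n)/\rho)$ has bounded entries and determinant $\gtrsim1$. Its eigenvalues are thus $\asymp1$. Gaussian regression of $\xi$ on ${\mathbf Z}$, with the Sobolev inequality for the independent remainder, gives $\E[M_n^2|{\mathbf Z}]\lesssim1+|{\mathbf Z}|^2$. The product of this bound and the density of ${\mathbf Z}$ is bounded. The event $A$ confines ${\mathbf Z}$ to a set of area $\lesssim p\ve^2$. Using symmetry for $M_m$, we obtain
\begin{align}\label{Mmoment}
\E[M_n^2+M_m^2;A]\lesssim p\ve^2.
\end{align}

Suppose that $n$ is singular and $e_m\leq e_n$. We show that $e_n\leq\delta\rho M_n^2/\Delta$. Since $e_n<\chi_n/4\leq\delta M_n/2$, this is clear if $\rho M_n\geq\Delta/2$. Otherwise $\rho<1$, $|\xi_n-\xi_m|<\Delta/2$ and $d_n,d_m\leq e_n<\Delta/4$. So the two samples have the same nearest threshold, and $|\xi_n-\xi_m|\leq2e_n$. The mean value theorem gives $|\xi_n'|\leq2e_n/\rho+\rho M_n$. As $\delta\leq\rho$, it follows that $4e_n<\chi_n\leq2e_n+2\delta\rho M_n$, which suffices.

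Thus $M_n^2\gtrsim1/u$ on the event defining $T(u)$. Markov's inequality, (\ref{Mmoment}) and $q_n\leq4\ve^{-2}$ give $T(u)\lesssim pu$.

\subsubsection{The Third Bound in (\ref{Tu})}
Put $\kappa=u^{-1/2}$ and $h=\kappa^3$, so that $\ve=\kappa^2\delta\rho$. By the second bound, we may assume $\kappa\leq\Delta/10$. Let $A'$ be the part of $A$ on which
\[
M_n,M_m\leq1/\kappa,\qquad|\xi_n'|,|\xi_m'|\geq\kappa\rho,\qquad\text{and, if }\rho<1,\quad|\xi_n''|\geq\kappa.
\]
By (\ref{Mmoment}) and the density bounds implied by Lemma \ref{LemDens}(b), $\Pr(A\setminus A')\lesssim\kappa p\ve^2$. On $A'$ we estimate the sum in (\ref{C2}) in three ranges.

\emph{Range 1: $r_k^-\leq h\rho$.} By symmetry, let $t=|t_k-t_n|=r_k^-$. Since $|\xi_k-\xi_n|+d_n\leq2\kappa^2<\Delta/2$, samples $k$ and $n$ have the same nearest threshold. Taylor's formula and $t\geq\delta$ give
\[
d_k\geq|\xi_k-\xi_n|-d_n\geq\kappa\rho t-\frac{t^2}{2\kappa}-\kappa^2\delta\rho\geq\frac{\kappa\rho t}2.
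\]
Here $r_k^+\leq2\rho$, so $d_k\gtrsim\kappa r_k^+r_k^-$.

\emph{Range 2: $\rho/h\leq r_k^-\leq h$.} Now $\rho\leq h^2$, and $t=|t_k-t_n|$ satisfies $r_k^-\leq t\leq r_k^+\leq2r_k^-$. Both $\xi_k$ and $\xi_m$ are within $3\kappa^2<\Delta/2$ of the threshold nearest to $\xi_n$, so all three samples share it. As before, $|\xi_n'|\leq2\ve/\rho+\rho/\kappa\leq2\rho/\kappa$. Using $\delta\leq\rho\leq ht$ and $t\leq2h$,
\[
d_k\geq\frac{\kappa t^2}2-\frac{2\rho t}\kappa-\frac{t^3}{6\kappa}-\kappa^2\delta\rho\geq\kappa t^2\Big(\frac12-\frac{10\kappa}3\Big)\gtrsim\kappa r_k^+r_k^-.
\]
Ranges 1 and 2 therefore contribute at most a multiple of $\sum_{i\geq1}(\kappa\delta i)^{-2}\lesssim(\kappa\delta)^{-2}$ to the sum in (\ref{C2}).

\emph{Range 3: the remaining indices.} These have $r_k^-\in(h\rho,\rho/h)\cup(h,1]$, so their sum of $w_k/r_k^-$ is $\lesssim\delta^{-1}\ln(1/h)$. By (\ref{SB}), for every $\lambda>0$,
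\[
\Pr(A,\ r_k^+/e_k\geq\lambda)\lesssim p\ve^2\,\frac{w_k}{\lambda r_k^-}.
\]
Integrating this tail gives $\E[\min\{(r_k^+/e_k)^2,(\rho/\ve)^2\};A]\lesssim p\ve\rho\,w_k/r_k^-$.

We now bound $\min(4\ve^{-2},\cC)$ by $4\ve^{-2}$ on $A\setminus A'$, and by (\ref{C2}) with the terms of Range 3 truncated on $A'$. The result is
\[
T(u)\lesssim\kappa p+\frac{p\ve^2}{(\kappa\delta\rho)^2}+\frac{p\ve}{\delta\rho}\ln\frac1h
=p\Big(\kappa+\kappa^2+3\kappa^2\ln\frac1\kappa\Big)\lesssim p\kappa.
\]
This proves (\ref{Tu}).

\subsubsection{Summation}
Summing (\ref{Tu}) over dyadic $u$ gives
\[
T_{nm}\lesssim\frac{w_nw_m}{\rho_{nm}}\min\{1,(\delta\rho_{nm}/\nu)^{2/3}\}.
\]
Fix $n$. The indices $m$ with $\rho_{nm}=1$ or $\rho_{nm}<\nu/\delta$ contribute $O(w_n/\delta)$. The others have $\max(\delta,\nu/\delta)\leq\rho_{nm}<1$, and their harmonic sum contributes $O(w_n\Lambda/\delta)$. Summing over $n$ in (\ref{pairs}) proves $\E\,\cC\lesssim\Lambda/\delta^2$. \hfill$\square$

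\subsection{The Lower Bound in Proposition \ref{PropConst}}\label{AppConstLow}
For $\omega_c=0$ the two channels are independent. If they use the same thresholds, they have the same FIM ${\mathbf J}$ for their mean vector at $x=0$, and
\begin{align}\label{trace}
\cI(\omega)={\mathbf a}^{\rm H}(\omega){\mathbf J}{\mathbf a}(\omega)/N,\qquad\bar\cI=\tr{\mathbf J}/N.
\end{align}
Let $z_n=\xi(t_n)+\nu\tilde\epsilon_n$, let $f$ be the density of $z_0$, and let $\tau$ be a threshold of sample $0$. Let $F_i$ be disjoint events determined by the other outputs. Shifting the mean of $z_0$ is equivalent to shifting $\tau$. The Cauchy--Schwarz inequality therefore gives
\begin{align}\label{flux}
J_{00}\geq\sum_i\frac{\big(f(\tau)\Pr(F_i|z_0=\tau)\big)^2}{\Pr(z_0<\tau,\ F_i)}.
\end{align}
The same holds with $z_0>\tau$ in the denominator.

For time-invariant thresholds, cyclic stationarity gives $\bar\cI=J_{00}$. Take $\tau=0$ and the single event $\{z_1>0\}$. The numerator in (\ref{flux}) is $\asymp1$. The denominator is $(2\pi)^{-1}\arccos{\rm corr}(z_0,z_1)\lesssim\nu+\delta$, because $\Var(z_1-z_0)\lesssim\nu^2+\delta^2$. Hence
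\begin{align}\label{basic}
J_{00}\gtrsim1/(\nu+\delta).
\end{align}

Next let $\ell$ be an integer with $\max(2,\nu/\delta^2)\leq\ell\leq c_0/\delta$, where $c_0$ is a small absolute constant. Define
\[
U=\frac{z_1-z_0}\delta,\qquad W=\frac{z_\ell-z_0}{\delta\ell}-U,\qquad F'_\ell=\{z_1>0,\ z_\ell<0\}.
\]
Taylor's formula and $\nu\leq\delta^2\ell$ give $\Var U\lesssim1$ and $\Var W\lesssim(\delta\ell)^2$. Independent noise can only increase a covariance determinant. So Lemma \ref{LemDens}(a) shows that the determinants for $(z_0,U)$ and $(z_0,U,W)$ are $\gtrsim1$ and $\gtrsim(\delta\ell)^2$, respectively. Consequently
\[
W=\beta_0z_0+\beta_1U+W^\circ,\qquad\Var W^\circ\asymp(\delta\ell)^2,
\]
where $W^\circ$ is independent of $(z_0,U)$, and $|\beta_0|,|\beta_1|\leq1/8$ if $c_0$ is small enough.

Given $z_0=0$, the event $F'_\ell$ is $\{0<U<-W^\circ/(1+\beta_1)\}$. Thus $\Pr(F'_\ell|z_0=0)\asymp\delta\ell$. On $F'_\ell\cap\{z_0<0\}$ we have $|z_0|<\delta U$ and $U+W<U/\ell\leq U/2$, which imply $0<U\leq4|W^\circ|$. Since $(z_0,U)$ has a bounded density, $\Pr(z_0<0,F'_\ell)\lesssim\delta(\delta\ell)^2$.

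Choose $\ell_1<\ell_2<\cdots$ in geometric progression within the allowed range, with a sufficiently large absolute ratio. Let $F_i=F'_{\ell_i}\setminus\bigcup_{i'<i}F'_{\ell_{i'}}$. Then $\Pr(F_i|z_0=0)\gtrsim\delta\ell_i$, so each $F_i$ contributes $\gtrsim1/\delta$ to (\ref{flux}). There are at least $c_1\Lambda-c_2$ such events, for absolute $c_1,c_2>0$. This proves the bound when $\Lambda$ is large, and (\ref{basic}) proves it otherwise. \hfill$\square$

\subsection{Proof of Proposition \ref{PropPreset}(b)}\label{AppDesign}
If $\delta$ exceeds an absolute constant, zero thresholds suffice by (\ref{basic}). We may therefore assume that $\delta$ is small. Let $u_n$ be independent and uniform on $[-1,1]$, and use in both channels
\[
\tau_n=\delta u_n\quad(n\text{ even}),\qquad\tau_n=u_n\quad(n\text{ odd}).
\]
In one channel, let $y_n={\rm sign}(z_n-\tau_n)$. Put $H=\lceil\delta^{-4/5}\rceil$. We show that $\E_uJ_{00}\gtrsim L^2/\delta$, using only the samples $0,\ldots,2H$. The same bound then holds for $J_{nn}$ at every even $n<N-2H$. Since $N\geq5/\delta$, there are at least $N/4$ such indices. By (\ref{trace}), some realization of the thresholds has $\bar\cI\gtrsim L^2/\delta$.

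\subsubsection{Estimating the Slope}
The slope $V=\xi'(0)$ is independent of $z_0$ and has variance $\asymp1$. Define
\[
\hat V=\frac1{\delta H^2}\sum_{m\ {\rm odd},\ m<2H}y_m,\qquad\lambda=\delta^{-1/50}.
\]
Condition on the even thresholds and on any value of $z_0$ with $|z_0|\leq\delta^{9/10}$. Since $\nu\leq\delta^2$, the Gaussian variable $z_m-z_0-\delta mV$ has conditional mean and standard deviation $O(\delta^2m^2)$. So, except with probability $O(\delta^{10})$,
\begin{align}\label{taylor}
|V|\leq\lambda,\qquad|z_m-z_0-\delta mV|\leq\lambda\delta^2m^2\quad(1\leq m\leq2H).
\end{align}
On this event $|z_m|\leq1$. Given ${\mathbf z}$, the odd outputs in $\hat V$ are then independent with means $z_m$. By Hoeffding's inequality, their sum is within $\lambda\sqrt H$ of its mean, except with probability $O(\delta^{10})$. The odd integers below $2H$ sum to $H^2$, so
\begin{align}\label{slope}
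|\hat V-V|\leq C\Big(\frac{|z_0|}{\delta H}+\lambda\delta H+\frac\lambda{\delta H^{3/2}}\Big)\leq\delta^{1/6}.
\end{align}
For even $m$ with $0<m\leq\delta^{-1/20}$, define the gap $\gamma_m=u_m-u_0-m\hat V$. Then (\ref{taylor}) and (\ref{slope}) imply
\begin{align}\label{gap}
\Big|\frac{z_m-\tau_m}\delta-\frac{z_0-\tau_0}\delta+\gamma_m\Big|\leq\delta^{1/10}.
\end{align}

\subsubsection{The Smallest Positive Gap}
Let $\gamma_*$ be the smallest positive gap and $m_*$ its index, with $\gamma_*=\infty$ if there is none. Let $\eta$ be a power of two in $[\delta^{1/20},\delta^{1/40}]$.

Given $(z_0,u_0,\hat V)$, the gaps are independent and uniform on intervals of length two. A gap can lie in $(0,2\eta]$ only if $m|\hat V|\leq3$. So the conditional probability of $\gamma_*\leq2\eta$ is at most $\min(1,3\eta/|\hat V|)$.

Conversely, suppose that $|u_0|\leq1/4$ and $8\eta\leq|\hat V|\leq1/16$. At least $1/(16|\hat V|)$ of the admissible $m$ satisfy $m|\hat V|\leq1/4$. Each of their gaps lies in $(\eta,2\eta]$ with probability $\eta/2$. Independently, with probability at least $5/8$, no other gap lies in $(0,2\eta]$. So the conditional probability of $\eta<\gamma_*\leq2\eta$ is $\gtrsim\eta/|\hat V|$.

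Now average over $\hat V$, using (\ref{slope}), $\delta^{1/6}\leq\eta$, the Gaussian law of $V$, and $\ln(1/\eta)\asymp L$. For $|z_0|\leq\delta^{9/10}$ we obtain
\begin{align}
\Pr(\gamma_*\leq2\eta\,|\,z_0,u_0)&\lesssim\eta L,\label{gup}\\
\Pr(\eta<\gamma_*\leq2\eta\,|\,z_0,u_0)&\gtrsim\eta L\qquad\text{if }|u_0|\leq1/4.\label{glow}
\end{align}

\subsubsection{The Information at Each Scale}
For fixed thresholds, the events $F_\eta=\{\eta<\gamma_*\leq2\eta,\ y_{m_*}=-1\}$ are disjoint and do not involve $y_0$. If $z_0=\tau_0$ and $\eta<\gamma_*\leq2\eta$, then (\ref{gap}) forces $y_{m_*}=-1$. By (\ref{glow}),
\[
\E_u\big[f(\tau_0)\Pr(F_\eta|z_0=\tau_0,u)\big]\gtrsim\eta L.
\]

Next consider $F_\eta\cap\{z_0>\tau_0\}$. If $|z_0|>\delta^{9/10}$, this event requires $|z_m-z_0|\geq\delta^{9/10}-\delta$ for some $m\leq\delta^{-1/20}$. These increments have standard deviation $O(\delta^{19/20})$, so this has probability $O(\delta^{10})$. If $|z_0|\leq\delta^{9/10}$ and (\ref{gap}) holds, the event requires $0<z_0-\tau_0\leq3\eta\delta$. By (\ref{gup}),
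\[
\E_u\Pr(z_0>\tau_0,F_\eta|u)\lesssim\eta^2\delta L+\delta^{10}\lesssim\eta^2\delta L.
\]
Average (\ref{flux}) over the thresholds and use $\E[X^2/Y]\geq(\E X)^2/\E Y$. Each $\eta$ contributes $\gtrsim L/\delta$, and there are $\asymp L$ values of $\eta$. \hfill$\square$

\subsection{Proof of Proposition \ref{PropLin}}\label{AppLin}
Let ${\mathbf S}$ be the covariance of the signs $y_n$ in one channel at $x=0$. It is circulant, with eigenvalue $S_g$ at $\omega_g$. The derivative of $\E y_n$ with respect to the mean of $z_n$ is $\sqrt{2/(\pi(1+\nu^2))}$. The real and imaginary parts of ${\mathbf a}(\omega_g)$ lie in an eigenspace of ${\mathbf S}$. So the matched filter is optimal among linear statistics, and
\[
\cI_{\rm lin}(\omega_g)=\frac2{\pi(1+\nu^2)S_g}.
\]

As in the proof of (\ref{basic}),
\[
\frac1N\sum_gS_g|1-{\rm e}^{\jj\omega_g}|^2=\E(y_1-y_0)^2\lesssim\nu+\delta.
\]
At most $\eta N/2+1$ bins lie within $\pi\eta/2$ of zero, modulo $2\pi$. The others have $|1-{\rm e}^{\jj\omega_g}|\gtrsim\eta$. By Markov's inequality, all but $\eta N/2$ of these satisfy $S_g\lesssim(\nu+\delta)/\eta^3$. This proves the lower bound.

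For $\nu\geq\delta$, the upper bound follows from $\cI_{\rm lin}\leq\cI\lesssim1/\nu$. For $\nu<\delta$, use the arcsine law \cite{VanVleck}: ${\mathbf S}=\frac2\pi\arcsin{\boldsymbol\Gamma}$ entrywise, where ${\boldsymbol\Gamma}$ is the correlation matrix of ${\mathbf z}$. Thus ${\mathbf S}=\sum_{i\ {\rm odd}}c_i{\boldsymbol\Gamma}^{\circ i}$ with $c_i\asymp i^{-3/2}$, and every entrywise power ${\boldsymbol\Gamma}^{\circ i}$ is positive semidefinite.

We have $R(t)^2\leq(1+c|t|^2)^{-1}$ for an absolute $c>0$. This follows from Lemma \ref{LemDens}(a) for $|t|\leq1$, and from $|R(t)|\leq1/(2|t|)$ otherwise. Hence, for $i\geq3$, the absolute off-diagonal row sums of ${\boldsymbol\Gamma}^{\circ i}$ are $O(1/(i\delta^2))$. For $i\geq C\delta^{-2}$ this gives ${\boldsymbol\Gamma}^{\circ i}\succeq{\mathbf I}_N/2$. Summing over these $i$ yields $S_g\gtrsim\delta$. \hfill$\square$

\end{document}
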